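# SECOND-ORDER LATENT DENOISING FOR TEMPORAL CAUSAL REPRESENTATION LEARNING: MINIMAX MECHANISM AND GRAPH RECOVERY AT A FIXED NOISE LEVEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Measurement noise limits how well latent transition mechanisms can be learned. The consistency theorem for Latent Denoising with Mechanism Sparsity (LDMS) bounds the squared mechanism error by a term linear in a Wasserstein discrepancy, and it needs that discrepancy to vanish. We show that at a fixed noise level it cannot vanish for any encoder that processes frames separately. For Gaussian transitions, we then give guarantees that do not require it. If an encoder makes errors of size $\delta$, with arbitrary unknown bias and state dependence, a jointly fitted denoiser and mechanism attain squared error of order $\delta^4$ plus a sampling term. Under Gaussian observation noise of fixed size $\sigma$ and unknown bi-Lipschitz mixing, the same objective gives a consistent estimator with squared error of order $\sigma^4/\log^2 n$. Both orders are minimax optimal on bounded regions. Both temporal graphs are recovered without a supplied coordinate alignment, and at fixed noise a sparsity margin $\gamma$ has sample complexity $\exp\{\Theta(\sigma^2/\gamma^2)\}$.

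## 1 INTRODUCTION

Temporal causal representation learning aims to recover latent states, their transition mechanism, and its dependency graph. Sparsity of the mechanism can identify the latent coordinates from the population law (Lachapelle et al., 2022; 2026). In estimation, noise enters twice: it corrupts both the input and the response of each transition.

The LDMS paper (Anonymous, 2026) studies this effect. Let $Z^-,Z^+$ be consecutive states, $A$ the auxiliary input, and $\widetilde Z^\pm$ the encoded states, aligned with the true coordinates. Put

$$
\mathfrak D^2=\int W_2^2\big(\mathrm{Law}(\widetilde Z^-,\widetilde Z^+\mid A=a),\,\mathrm{Law}(Z^-,Z^+\mid A=a)\big)\,dP_A(a).
$$

Theorem 2 of that paper bounds each coordinate of a least-squares mechanism estimate by

$$
\|\widehat f_i-f_i\|_{L^2(\mathsf P)}^2\le C_1\mathfrak D+C_2\mathfrak D^2+2u_n+r_n+\varepsilon_n. \tag{1}
$$

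Here $\mathsf P$ is the input law, $u_n$ the uniform sampling error, $r_n$ the oscillation of the penalty, and $\varepsilon_n$ the optimization error. Gradients are controlled through an unspecified modulus of continuity. Consistency follows if $\mathfrak D$ and the three errors tend to zero.

We improve this theorem in three ways. First, we replace its first-order dependence on representation error by a fourth-power bound (Theorem 1). Second, we prove that $\mathfrak D\to0$ is impossible at fixed noise (Proposition 2), and establish consistency regardless (Theorem 2 and Corollary 1). Third, we prove matching lower bounds (Theorem 3). The table compares the guarantees for $d$ latent and $q\ge1$ auxiliary coordinates.

| | LDMS, Theorem 2 | This paper |
|---|---|---|
| Squared mechanism error, encoder error $\delta$ | $O(\delta)+2u_n+r_n+\varepsilon_n$ | $\delta^4+n^{-4/(4+d+q)}$ |
| Gradient error | unspecified modulus | $\delta+n^{-1/(4+d+q)}$ |
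| Squared mechanism error, fixed noise $\sigma\le1$ | bound stays above $c\sigma^2$ | $\sigma^4/\log^2n$ |
| Coordinates for graph recovery | supplied | learned |

These gains use a different estimator and more structure than (1). We assume Gaussian transitions and a shared frame-wise encoder, as the LDMS model does. We also assume a regular input density and a variability condition.

The main observation is that the dependence between two noisy frames agrees, to second order, with that of a noiseless model evaluated at posterior means. The posterior mean can be learned from the response frame. Because both frames pass through the same channel, it also corrects the input frame.

## 2 RELATED WORK

Identification from noisy observations has been established for additive noise (Khemakhem et al., 2020; Hälvä et al., 2021; Lachapelle et al., 2026) and for channels with injective conditional-expectation operators (Hu & Schennach, 2008). Lyu & Fu (2022) give finite-sample guarantees for noiseless nonlinear ICA, and Lee et al. (2026) for linear mixing. Buchholz & Schölkopf (2024) study nearly isometric mixing. Klindt et al. (2026) and Zhang et al. (2026) bound representation error by excess predictive risk in Gaussian latent models. We know of no earlier minimax rate for a nonlinear latent mechanism under both observation noise and unknown nonlinear mixing.

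The closest method is that of González Laiz et al. (2025). We use their parameterization by a shared encoder, a dynamics model, and a marginal correction. Their theorem concerns noiseless observations and infinite data. Our loss is the least-squares density-ratio criterion (Kanamori et al., 2009; HaoChen et al., 2021). Lemma 2 quantifies the linear-identifiability argument of Khemakhem et al. (2020), using a quadric condition familiar from bipartite rigidity (Bolker & Roth, 1980).

Posterior-mean substitution and small-noise expansions are classical (Carroll & Stefanski, 1990; Chesher, 1991). Evdokimov & Zeleneev (2024) obtain higher-order corrections for a scalar covariate, using an instrument and smooth error densities. We require neither, and our response is also latent. Chao & Dobriban (2023) study unrestricted Wasserstein perturbations, which lack our frame-wise structure. Without unknown mixing, deconvolution methods are available for regression (Fan & Truong, 1993) and hidden chains (Lacour, 2008; Gassiat et al., 2020). We deconvolve an empirical loss as in Loustau & Marteau (2015). Lachapelle et al. (2022) showed that the noise variance is identifiable when the observation dimension exceeds the latent dimension.

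## 3 MODEL AND TRAINING METHOD

### 3.1 Temporal Model and Graph Convention

Let $W=(Z^-,A)\in\mathbb R^d\times[0,1]^q$ have law $\mathsf P$, and let

$$
Z^+=f(W)+\eta,\qquad \eta\sim\mathcal N(0,I_d)\ \text{independent of }W. \tag{2}
$$

Unknown diagonal innovation variances reduce to (2) by rescaling the latent coordinates, which preserves the graph.

Fix $L\ge1$ and $R\ge32L^2$. Set $\bar R=2L^2R$ and $\mathcal D_r=\{|z|\le r\}\times[0,1]^q$. The mechanism class $\mathcal H$ consists of maps $k:\mathbb R^d\times[0,1]^q\to\mathbb R^d$ with $|k(0,0)|\le L$ whose Jacobian $Dk$ is bounded by $L$ and $L$-Lipschitz. The mixing class $\mathcal G_p$ consists of maps $g:\mathbb R^d\to\mathbb R^p$ with

$$
|g(0)|\le L,\qquad L^{-1}|z-z'|\le|g(z)-g(z')|\le L|z-z'|.
$$

Every leaky-ReLU network with full-column-rank weights belongs to such a class.

An edge $e$ indexes an entry $\partial_ek$ of $Dk$, with its target as the row. The graph $G^\star=\{e:\partial_ef\not\equiv0\}$ contains both latent and auxiliary edges. We write $G\cong G^\star$ for equality after relabeling the latent coordinates.

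For a rigid motion $Tz=Vz+t$, with $V$ orthogonal, define $k^T(z,a)=T^{-1}k(Tz,a)$. Model (2) is invariant under this change of coordinates. We therefore use the losses

$$
\ell_j(k,f)=\min_{T:\,|T0|\le R/4}\|D^j(k^T-f)\|_{L^2(\mathcal D_R)},\qquad j=0,1. \tag{3}
$$

### 3.2 Frame-Wise Observations

A pair $Y^-,Y^+$ is *frame-wise* if, given $(W,Z^+)$, its members are independent with laws $K(Z^-,\cdot)$ and $K(Z^+,\cdot)$ for one Markov kernel $K$. We observe $n$ independent windows from one of two models. In both, $g$ and $\mathsf P$ are unknown.

**Model E (encoder error).** We observe $(U^-,A,U^+)$, where $U^\pm\in\mathbb R^d$ are frame-wise and, for some $g\in\mathcal G_d$,

$$
\mathbb E\min\{|U^\pm-g(Z^\pm)|,1\}^4\le\delta^4. \tag{4}
$$

The kernel and $\delta$ are unknown. This covers posterior means or samples from an encoder trained on separate data, when measurement noise is independent and identically distributed across frames. Errors may be biased, state dependent, or discrete. We set $p=d$ in this model.

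**Model N (fixed noise).** We observe $(X^-,A,X^+)$, where

$$
X^\pm=g(Z^\pm)+\sigma\epsilon^\pm,\qquad g\in\mathcal G_p,\quad \sigma>0.
$$

The $\epsilon^\pm$ are standard Gaussian and independent of each other and of $(W,Z^+)$. A bound $\bar\sigma\ge\sigma$ is known. When $p=d$, we require $\bar\sigma=\sigma$.

### 3.3 Latent-Space Denoising and Joint Estimation

Let $Y^\pm$ take values in $\mathcal Y\cup\{\dagger\}$, where $\mathcal Y$ is standard Borel and $\dagger$ marks a discarded frame. A parameter $\theta=(\zeta,b,k)\in\Theta$ consists of a measurable denoiser $\zeta:\mathcal Y\to\{|z|\le\bar R\}$, a measurable weight $b:\mathcal Y\to[1,B_1]$, and a mechanism $k\in\mathcal H$. The constant $B_1$ is specified below. With $\varphi$ the standard Gaussian density, define

$$
s_\theta(y,a,y')=b(y')\,\varphi\big(\zeta(y')-k(\zeta(y),a)\big),
$$

and set $s_\theta=0$ if either frame is discarded. Let $\bar Y^+$ be the response frame of an independent window. The loss and risk are

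$$
\Gamma_\theta=s_\theta(Y^-,A,\bar Y^+)^2-2s_\theta(Y^-,A,Y^+),\qquad \mathcal L(\theta)=\mathbb E\Gamma_\theta. \tag{5}
$$

In Model E, we round $U^\pm$ to a grid and minimize the empirical risk over a finite net. In Model N, we minimize a deconvolved version of that criterion. Appendix B.6 specifies both estimators.

## 4 THEORETICAL ANALYSIS

Constants $c,C>0$ depend only on $d,q,p,L,R$ and the constant $B$ below. All proofs are in Appendix B.

**Assumption 1 (Regularity and variability).** *The mechanism $f$ lies in $\mathcal H$. On $\mathcal D_{\bar R}$, the law $\mathsf P$ has a density $p_-\in[B^{-1},B]$ that is $B$-Lipschitz in $z$. Every polynomial $Q$ on $\mathbb R^d$ of degree at most two satisfies*

$$
\|Q\circ f\|_{L^2(\mathcal D_R)}\ge|Q|/B, \tag{6}
$$

*where $|Q|$ is the Euclidean norm of its coefficients.*

Condition (6) holds for some $B$ exactly when $f(\mathcal D_R)$ lies in no quadric. It suffices that $Df$ have rank $d$ at one interior point.

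The response density $p_+(z)=\mathbb E\varphi(z-f(W))$ is at most one and has bounded derivatives. Since $\mathsf P(\mathcal D_R)\ge c$, it satisfies $p_+(z)\ge ce^{-|z|^2}$. Fix a constant $B_1$ such that $p_+\ge1/B_1$ on $\{|z|\le\bar R\}$ for all models satisfying Assumption 1.

**Assumption 2 (Representation accuracy).** *The pair $Y^\pm$ is frame-wise. For some measurable $\psi:\mathcal Y\to\{|z|\le\bar R-1\}$ and both signs,*

$$
\mathbb E\big[\min\{|\psi(Y^\pm)-Z^\pm|,1\}^4;\,Y^\pm\ne\dagger\big]+\mathbb P(Y^\pm=\dagger,\ |Z^\pm|\le R)\le\delta^4.
$$

The readout $\psi$ only has to exist. The estimator does not use it.

### 4.1 Mechanism Stability

For the analysis, let $\check Y^\pm$ be obtained from $Y^\pm$ by also discarding frames with $|\psi(Y^\pm)-Z^\pm|>1$. Let $\nu$ and $\mu$ be the laws of $(\check Y^-,A)$ and $\check Y^+$, restricted to retained frames. Define

$$
\zeta_\star(y)=\mathbb E[Z^+\mid\check Y^+=y],\qquad b_\star=\frac1{p_+\circ\zeta_\star},\qquad \theta_\star=(\zeta_\star,b_\star,f),
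$$

and put

$$
\mathcal E(\theta)=\delta^4+\mathcal L(\theta)-\inf_\Theta\mathcal L.
$$

**Lemma 1 (Second-order calibration).** *Under Assumptions 1–2, every $\theta\in\Theta$ satisfies*

$$
c\,\mathcal E(\theta)\le\delta^4+\|s_\theta-s_{\theta_\star}\|^2_{L^2(\nu\otimes\mu)}\le C\,\mathcal E(\theta).
$$

**Lemma 2 (Rigidity).** *Let $P,P',F,F'\in\mathbb R^d$ be random vectors bounded by $M$, and let $\beta$ be a square-integrable scalar. Suppose $(P,P',\beta)$ is independent of $(F,F')$. Suppose also that $\|Q(P)\|_{L^2}\ge|Q|/M$ when $\deg Q\le1$, and $\|Q(F)\|_{L^2}\ge|Q|/M$ when $\deg Q\le2$. If*

$$
\big\||P'-F'|^2-|P-F|^2-\beta\big\|_{L^2}\le\epsilon,
$$

*then some rigid motion $T$ with $|T0|\le2M$ satisfies*

$$
\|P'-TP\|_{L^2}+\|F'-TF\|_{L^2}\le C(M,d)\,\epsilon.
$$

**Theorem 1 (Second-order stability of joint estimation).** *Under Assumptions 1–2, for every $\theta=(\zeta,b,k)\in\Theta$ there is a rigid motion $T$ such that*

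$$
\|k^T-f\|^2_{L^2(\mathcal D_R)}+\|Dk^T-Df\|^4_{L^4(\mathcal D_R)}\le C\mathcal E(\theta), \tag{7}
$$

$$
\mathbb E\big[|\zeta(Y^+)-TZ^+|^4;\ Y^+\ne\dagger,\ |Z^+|\le R\big]\le C\mathcal E(\theta). \tag{8}
$$

To compare with (1), take a penalized empirical minimizer over any subclass containing $\theta_\star$. With $u_n,r_n,\varepsilon_n$ defined as before, its risk exceeds $\mathcal L(\theta_\star)$ by at most $2u_n+r_n+\varepsilon_n$. Lemma 1 then bounds the right side of (7) by

$$
C(\delta^4+2u_n+r_n+\varepsilon_n).
$$

Thus states known to accuracy $\delta$ determine the mechanism to accuracy $\delta^2$.

### 4.2 Preservation of Sparse Mechanisms

Sparsity resolves the effect of the remaining rotation on the graph. Define the margin

$$
\gamma=\min_{V\text{ orthogonal}}\ \min_{\substack{|G|\le|G^\star|\\ G\not\cong G^\star}}\ \max_{e\notin G}\|\partial_ef^V\|_{L^2(\mathcal D_{R/4})}.
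$$

By compactness, $\gamma>0$ exactly when no orthogonal change of coordinates explains $f$ on $\mathcal D_{R/4}$ by a nonisomorphic graph that is at least as sparse.

For $\tau>0$, let $\widehat G_\tau(k)$ have the fewest edges among the graphs

$$
G_\tau(V)=\{e:\|\partial_ek^V\|_{L^2(\mathcal D_{R/2})}>\tau\},\qquad V\text{ orthogonal}.
$$

**Proposition 1 (Graph recovery without alignment).** *If $\ell_1(k,f)<\min\{\tau,\gamma-\tau\}$, then $\widehat G_\tau(k)\cong G^\star$.*

*If a motion $T$ attaining $\ell_1(k,f)$ is supplied, thresholding $\|\partial_ek^T\|_{L^2(\mathcal D_R)}$ at $\tau$ gives $G^\star$ under the same inequality with $\gamma$ replaced by $\min_{e\in G^\star}\|\partial_ef\|_{L^2(\mathcal D_R)}$.*

The second statement follows the alignment convention of LDMS and needs no identifiability condition on the graph.

### 4.3 Consistency of Joint Estimation

**Proposition 2 (The discrepancy cannot vanish).** *In Model N, suppose Assumption 1 holds and $\mathbb E|Z^-|^2\le B$. If $\widetilde Z^\pm$ are computed separately from $X^\pm$, possibly with independent randomization, then*

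$$
\mathfrak D\ge c\min\{\sigma,1\}^2.
$$

Hence (1) cannot give consistency at fixed noise, however the encoder is trained. To state our rates, define

$$
\rho_n=\begin{cases}\delta+n^{-1/(4+d+q)}&\text{in Model E},\\ \bar\sigma/\sqrt{\log n}&\text{in Model N}.\end{cases}
$$

**Theorem 2 (Consistency and rates).** *Under Assumption 1, the estimators of Appendix B.6 satisfy*

$$
\mathbb E\big[\ell_0(\widehat f_n,f)^2+\ell_1(\widehat f_n,f)^4\big]\le C\rho_n^4, \tag{9}
$$

*and the bound holds with one rigid motion used in both terms. In Model E it holds for all $n\ge2$, with $n$ replaced by $n/\log n$ in $\rho_n$ when $q=0$. In Model N it holds for $n\ge n_0$, where $n_0$ depends only on the class constants and $\bar\sigma$.*

**Corollary 1 (Recovery of both temporal graphs).** *In the setting of Theorem 2, for $0<\tau<\gamma$,*

$$
\mathbb P\big(\widehat G_\tau(\widehat f_n)\not\cong G^\star\big)\le C\left(\frac{\rho_n}{\min\{\tau,\gamma-\tau\}}\right)^4.
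$$

*In Model N, the choice $\tau_n=\sqrt{\rho_n}$ therefore recovers every graph with $\gamma>0$ with probability tending to one.*

*Suppose further, in Model N, that $\mathbb E|Z^-|^2<\infty$ and that Assumption 1 holds for every sufficiently large $R$ with a known $B(R)$. Then there are estimators $\widehat f_n$ and rigid motions $T_n$ such that*

$$
\|\widehat f_n^{T_n}-f\|_{L^2(\mathsf P)}+\|D\widehat f_n^{T_n}-Df\|_{L^2(\mathsf P)}\to_p0.
$$

### 4.4 Optimality

**Theorem 3 (Lower bounds).** *Let $d\ge2$, $L\ge L_0(d,q)$, and $B\ge B_0(d,q,L,R)$. Consider Model E with $\delta\le1$, or Model N with $\sigma=\bar\sigma\le1$. For all sufficiently large $n$, every estimator satisfies*

$$
\sup\mathbb E\,\ell_j(\widehat f_n,f)\ge c\rho_n^{2-j},\qquad j=0,1,
$$

*where the supremum is over models satisfying Assumption 1.*

*There are also two models with nonisomorphic graphs such that every graph estimator fails with probability at least $1/3$ on one of them. Their margins are at least $c\delta$ in Model E with $\delta>0$, and at least $c\rho_n$ in Model N. All these bounds hold even if the mixing map, channel, and input law are known.*

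In particular, an unknown nonsmooth mixing map costs only a constant factor in Model N. Together with Corollary 1, the theorem shows that $\log n\asymp\sigma^2/\gamma^2$ is necessary and sufficient for graph recovery as $\gamma\downarrow0$.

## 5 LIMITATIONS AND FUTURE WORK

Bound (1) allows non-Gaussian innovations, irregular input densities, and errors coupled across frames. Our results do not cover those cases, and we also require Lipschitz derivatives in the auxiliary input. The sharp rates hold on bounded regions, with constants that can grow rapidly with $R$ and $L$. On the whole input space we prove consistency only. In Model E with $q=0$, a logarithmic gap remains in the sampling term. Finally, the estimators use independent windows and global minimization. We make no claim about computational efficiency or about the LDMS particle algorithm.

## REFERENCES

Anonymous. Latent-space denoising for temporal causal representation learning with mechanism sparsity. Submission to ICLR 2027, 2026.

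E. Bolker and B. Roth. When is a bipartite graph a rigid framework? *Pacific Journal of Mathematics*, 90, 1980.

S. Buchholz and B. Schölkopf. Robustness of nonlinear representation learning. *ICML*, 2024.

R. Carroll and L. Stefanski. Approximate quasi-likelihood estimation in models with surrogate predictors. *JASA*, 85, 1990.

P. Chao and E. Dobriban. Minimax statistical estimation under Wasserstein contamination. arXiv:2308.01853, 2023.

A. Chesher. The effect of measurement error. *Biometrika*, 78, 1991.

K. Evdokimov and A. Zeleneev. Nonparametric identification and estimation with non-classical errors-in-variables. arXiv:2403.11309, 2024.

J. Fan and Y. Truong. Nonparametric regression with errors in variables. *Annals of Statistics*, 21, 1993.

É. Gassiat, S. Le Corff, and L. Lehéricy. Identifiability and consistent estimation of nonparametric translation hidden Markov models with general state space. *JMLR*, 21, 2020.

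R. González Laiz, T. Schmidt, and S. Schneider. Self-supervised contrastive learning performs non-linear system identification. *ICLR*, 2025.

H. Hälvä et al. Disentangling identifiable features from noisy data with structured nonlinear ICA. *NeurIPS*, 2021.

J. HaoChen, C. Wei, A. Gaidon, and T. Ma. Provable guarantees for self-supervised deep learning with spectral contrastive loss. *NeurIPS*, 2021.

Y. Hu and S. Schennach. Instrumental variable treatment of nonclassical measurement error models. *Econometrica*, 76, 2008.

T. Kanamori, S. Hido, and M. Sugiyama. A least-squares approach to direct importance estimation. *JMLR*, 10, 2009.

I. Khemakhem, D. Kingma, R. Monti, and A. Hyvärinen. Variational autoencoders and nonlinear ICA: A unifying framework. *AISTATS*, 2020.

D. Klindt, Y. LeCun, and R. Balestriero. When does LeJEPA learn a world model? arXiv:2605.26379, 2026.

S. Lachapelle et al. Disentanglement via mechanism sparsity regularization: A new principle for nonlinear ICA. *CLeaR*, 2022.

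S. Lachapelle et al. Nonparametric partial disentanglement via mechanism sparsity: Sparse actions, interventions and sparse temporal dependencies. *JMLR*, 27, 2026.

C. Lacour. Least squares type estimation of the transition density of a particular hidden Markov chain. *Electronic Journal of Statistics*, 2, 2008.

I. Lee, T. Jin, and B. Aragam. Beyond identifiability: Learning causal representations with few environments and finite samples. arXiv:2603.25796, 2026.

S. Loustau and C. Marteau. Minimax fast rates for discriminant analysis with errors in variables. *Bernoulli*, 21, 2015.

Q. Lyu and X. Fu. On finite-sample identifiability of contrastive learning-based nonlinear independent component analysis. *ICML*, 2022.

Y. Polyanskiy and Y. Wu. Wasserstein continuity of entropy and outer bounds for interference channels. *IEEE Transactions on Information Theory*, 62, 2016.

E. Stein. *Singular Integrals and Differentiability Properties of Functions*. Princeton University Press, 1970.

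C. Stone. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics*, 10, 1982.

A. Tsybakov. *Introduction to Nonparametric Estimation*. Springer, 2009.

A. van der Vaart and J. Wellner. *Weak Convergence and Empirical Processes*. Springer, 1996.

X. Zhang et al. On the identifiability of controlled world models. arXiv:2607.22430, 2026.

## A NOTATION

The symbol $|\cdot|$ denotes the Euclidean norm, the Frobenius norm, or cardinality. Norms on $\mathcal D_r$ use Lebesgue measure, and $\mathbb E[X;E]=\mathbb E[X\mathbf 1_E]$. Coordinate changes satisfy $(k^T)^S=k^{TS}$ and preserve the derivative bounds defining $\mathcal H$.

We use the inequalities of Bernstein, Hoeffding, Pinsker, and Fano, together with four standard results.

- **Kirszbraun's theorem.** A Lipschitz map from a subset of one Euclidean space into another extends to the whole space with the same constant.
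- **Sobolev extension** (Stein, 1970, Ch. VI). A bounded convex domain has one linear extension operator that is bounded on both $L^2$ and $W^{2,\infty}$.
- **Metric entropy** (van der Vaart & Wellner, 1996, Theorem 2.7.1). A bounded subset of $C^{1,1}$ on a bounded convex domain in $\mathbb R^m$ has uniform $\epsilon$-nets of log-cardinality $O(\epsilon^{-m/2})$.
- **Varshamov–Gilbert bound** (Tsybakov, 2009, Lemma 2.9). For $m\ge8$, the cube $\{0,1\}^m$ contains at least $2^{m/8}$ points with pairwise Hamming distances at least $m/8$.

## B PROOFS AND SUPPLEMENTARY ANALYSIS

Throughout, write

$$
\Lambda(z,a,z')=\frac{\varphi(z'-f(z,a))}{p_+(z')},\qquad \lambda(z,a)=\frac{p_-(z,a)}{p_+(z)}.
$$

For $|z|,|z'|\le\bar R$, both functions lie in $[c,C]$. On this region $\lambda$ is $C$-Lipschitz in $z$, and the gradient of $\Lambda$ in $(z,z')$ is bounded by $C$ and $C$-Lipschitz.

### B.1 Proof of Lemma 1

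*Proof.* The pair $\check Y^\pm$ is frame-wise, with a kernel $\check K$. Assumption 2 gives

$$
\mathbb P(\check Y^\pm\ne Y^\pm)\le\delta^4,\qquad \mathbb P(\check Y^\pm=\dagger,\ |Z^\pm|\le R)\le\delta^4. \tag{10}
$$

Let $\Pi_y$ be the law of $Z^+$ given $\check Y^+=y$. Choose a version supported in the unit ball about $\psi(y)$ for every $y$. Then $|\zeta_\star-\psi|\le1$, so $\theta_\star\in\Theta$. On retained frames,

$$
p_+(z)\,dz\,\check K(z,dy)=\Pi_y(dz)\,\mu(dy).
$$

Because the kernel is shared, the law of $(Z^-,A,\check Y^-)$ on retained frames is $\lambda(z,a)\Pi_y(dz)\mu(dy)\,da$. Consequently,

$$
\nu(dy,da)=\bar\lambda(y,a)\,\mu(dy)\,da,\qquad \bar\lambda(y,a)=\int\lambda(z,a)\Pi_y(dz)\in[c,C]. \tag{11}
$$

The triangle and Jensen inequalities give $\int|z-\zeta_\star(y)|^4d\Pi_y\le16\int|z-\psi(y)|^4d\Pi_y$. Using $\lambda\le C$ for the input frame, we obtain

$$
\mathbb E\big[|Z^\pm-\zeta_\star(\check Y^\pm)|^4;\ \check Y^\pm\ne\dagger\big]\le C\delta^4. \tag{12}
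$$

In particular, $v(y)=\int|z-\zeta_\star(y)|^2d\Pi_y$ satisfies $\int v^2d\mu\le C\delta^4$.

On retained frames, the law of $(\check Y^-,A,\check Y^+)$ has density

$$
s_0(y,a,y')=\frac1{\bar\lambda(y,a)}\iint\lambda(z,a)\Lambda(z,a,z')\,\Pi_y(dz)\Pi_{y'}(dz')\le C \tag{13}
$$

with respect to $\nu\otimes\mu$. Expand $\Lambda$ to first order about $(\zeta_\star(y),a,\zeta_\star(y'))$. The constant term contributes $s_{\theta_\star}$. The term linear in $z'$ integrates to zero. The term linear in $z$ is controlled by

$$
\left|\int\lambda(z,a)(z-\zeta_\star(y))\,d\Pi_y\right|
=\left|\int[\lambda(z,a)-\lambda(\zeta_\star(y),a)](z-\zeta_\star(y))\,d\Pi_y\right|\le Cv(y).
$$

The remainder contributes at most $C(v(y)+v(y'))$. Thus $\|s_0-s_{\theta_\star}\|^2\le C\delta^4$, with norms taken in $L^2(\nu\otimes\mu)$.

The losses are uniformly bounded, so (10) gives, uniformly in $\theta$,

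$$
\mathcal L(\theta)=\|s_\theta-s_0\|^2-\|s_0\|^2+O(\delta^4).
$$

Evaluating at $\theta_\star$ shows that $\inf\mathcal L=-\|s_0\|^2+O(\delta^4)$. The nonnegative quantity $\mathcal L(\theta)-\inf\mathcal L$ therefore equals $\|s_\theta-s_0\|^2+O(\delta^4)$. Both claimed bounds follow by the triangle inequality. □

### B.2 Proof of Lemma 2

*Proof.* Here constants depend only on $M$ and $d$, and $O(\epsilon)$ refers to $L^2$ norm. We may assume $\epsilon$ is small, since otherwise the identity motion works. Translate $(P,F)$ by $-\mathbb EP$ and $(P',F')$ by $-\mathbb EP'$. The hypotheses persist with new constants, and now $\mathbb EP=\mathbb EP'=0$.

Let $\bar F=F-\mathbb EF$, $\bar F'=F'-\mathbb EF'$, and $m_0=\mathbb E(|F'|^2-|F|^2)$. Set

$$
E_1=P'\cdot\bar F'-P\cdot\bar F,\qquad E_2=|F'|^2-|F|^2-m_0.
$$

Subtract from $|P'-F'|^2-|P-F|^2-\beta$ its conditional mean given $(P,P',\beta)$. The result is $E_2-2E_1$, which thus has norm at most $\epsilon$. Since $\mathbb E[E_1\mid F,F']=0$, the two terms are orthogonal. Hence both $E_1$ and $E_2$ are $O(\epsilon)$.

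Next,

$$
\mathbb E[PE_1\mid F,F']=\mathbb E[PP'^\top]\bar F'-\operatorname{Cov}(P)\bar F=O(\epsilon).
$$

Both $\operatorname{Cov}(P)$ and $\operatorname{Cov}(F)$ are at least $cI$. Therefore $\bar F=N\bar F'+O(\epsilon)$ for a deterministic matrix $N$. For every unit vector $x$,

$$
c\le\|x\cdot\bar F\|_{L^2}\le C|N^\top x|+C\epsilon.
$$

So $J=N^{-1}$ exists and is bounded, and $F'=JF+t+O(\epsilon)$ with $t=\mathbb EF'-J\mathbb EF$ bounded.

Substitute this into $E_2$. The polynomial $Q(x)=|Jx+t|^2-|x|^2-m_0$ satisfies $\|Q(F)\|_{L^2}\le C\epsilon$. Its coefficients are therefore $O(\epsilon)$:

$$
|J^\top J-I|+|J^\top t|\le C\epsilon.
$$

The orthogonal polar factor $V$ of $J$ then satisfies $|J-V|+|t|\le C\epsilon$. Thus $F'=VF+O(\epsilon)$.

Finally, $E_1=(P'-VP)\cdot V\bar F+O(\epsilon)$. Independence and $\operatorname{Cov}(F)\succeq cI$ give $P'=VP+O(\epsilon)$. In the original coordinates, take $Tz=V(z-\mathbb EP)+\mathbb EP'$. □

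### B.3 Proof of Theorem 1

*Proof.* Put $\epsilon=\mathcal E(\theta)^{1/2}$, so $\delta^2\le\epsilon$. If $\epsilon$ exceeds a fixed small constant, the identity motion works. Otherwise (10) shows that $\mu$ and $\nu$ have mass at least $c$.

**Alignment.** Draw $y'$ and $(y,a)$ independently from the normalizations of $\mu$ and $\nu$. Set

$$
P=\zeta_\star(y'),\quad P'=\zeta(y'),\quad F=f(\zeta_\star(y),a),\quad F'=k(\zeta(y),a),\quad \beta=2\log\frac{b(y')}{b_\star(y')}.
$$

Then

$$
|P'-F'|^2-|P-F|^2-\beta=2\log(s_{\theta_\star}/s_\theta).
$$

Both scores lie in $[c,C]$ on retained frames. By Lemma 1, this expression has $L^2$ norm at most $C\epsilon$.

For $\deg Q\le2$ and $|Q|=1$, equations (10), (12), and (6) give

$$
\int Q(f(\zeta_\star(y),a))^2\,d\nu\ge\mathbb E[Q(f(W))^2;\,|Z^-|\le R]-C\delta\ge B^{-3}-C\delta\ge c.
$$

Likewise, $p_+\ge1/B_1$ gives $\int Q(\zeta_\star)^2d\mu\ge c$. Lemma 2 now provides $T$, with $|T0|\le C$, such that

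$$
\|\zeta-T\zeta_\star\|_{L^2(\mu)}+\|k(\zeta,a)-Tf(\zeta_\star,a)\|_{L^2(\nu)}\le C\epsilon. \tag{14}
$$

Since $\zeta-T\zeta_\star$ is bounded, its fourth moment under $\mu$ is at most $C\epsilon^2$. Together with (10) and (12), this proves (8).

**Error at posterior means.** Let $\Delta=k^T-f$. Pointwise,

$$
|\Delta(\zeta_\star(y),a)|\le L|T\zeta_\star(y)-\zeta(y)|+|k(\zeta(y),a)-Tf(\zeta_\star(y),a)|.
$$

By (11) and (14), $\|\Delta(\zeta_\star,a)\|_{L^2(\nu)}\le C\epsilon$.

**Error at true states.** Write $x_0=\|\Delta\|_{L^2(\mathcal D_R)}$ and $x_1=\|D\Delta\|_{L^4(\mathcal D_R)}$. On a retained input frame, put $\xi=\zeta_\star(\check Y^-)-Z^-$. Taylor expansion about $W$ gives

$$
|\Delta(W)|\le|\Delta(\zeta_\star(\check Y^-),A)|+|D\Delta(W)|\,|\xi|+L|\xi|^2.
$$

Take $L^2$ norms on $\{|Z^-|\le R\}$, and apply Hölder's inequality and (12). Discarded frames contribute at most $C\delta^2$ by (10). The bounds on $p_-$ yield

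$$
x_0\le C(\epsilon+\delta x_1). \tag{15}
$$

We close the estimate with the Gagliardo–Nirenberg inequality $x_1^2\le Cx_0$. To verify it, extend a component of $\Delta$ from $\mathcal D_R$ and multiply by a fixed cutoff equal to one there. The resulting function $w$ satisfies $\|w\|_2\le Cx_0$ and $\|D^2w\|_\infty\le C$. Integration by parts gives

$$
\int(\partial_iw)^4=-3\int w(\partial_iw)^2\partial_i^2w\le Cx_0\|\partial_iw\|_4^2,
$$

which proves the inequality. Now (15) gives $x_0\le C\epsilon+C\sqrt{\epsilon x_0}$. Hence $x_0\le C\epsilon$ and $x_1^2\le C\epsilon$, proving (7). □

### B.4 Proof of Proposition 1

*Proof.* Let $Tz=V_0z+t$ attain $\ell_1=\ell_1(k,f)$. For orthogonal $V$, the motion $S=T^{-1}V$ maps the ball of radius $R/2$ into that of radius $R$, and $k^V=(k^T)^S$. Therefore

$$
\|Dk^V-Df^S\|_{L^2(\mathcal D_{R/2})}\le\ell_1,\qquad Df^S(z,a)=Df^{V_0^\top V}(z-V^\top t,a).
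$$

For $V=V_0$, this gives $G_\tau(V_0)\subseteq G^\star$. Thus a sparsest graph $G=G_\tau(V)$ has $|G|\le|G^\star|$.

Since $|t|\le R/4$, the shifted ball of radius $R/2$ contains the centered ball of radius $R/4$. Every $e\notin G$ consequently satisfies

$$
\|\partial_ef^{V_0^\top V}\|_{L^2(\mathcal D_{R/4})}\le\tau+\ell_1<\gamma.
$$

The definition of $\gamma$ forces $G\cong G^\star$. The second statement holds because each aligned strength has error at most $\ell_1$. □

### B.5 Proof of Proposition 2

*Proof.* Assume $\mathfrak D\le1$. Let $\mathsf J$ be the law of $(W,Z^+)$ and $\mathsf I$ the product of the laws of $W$ and $Z^+$. The classification risk

$$
\int(1-\phi)^2d\mathsf J+\int\phi^2d\mathsf I
$$

is minimized by $\phi_\star=\Lambda/(1+\Lambda)$. We bound from both sides the excess risk $\mathcal X$ of $\Phi=\phi_\star(\widetilde Z^-,A,\widetilde Z^+)$.

For the upper bound, we use a score estimate of the type in Polyanskiy & Wu (2016). We have $\nabla\log p_+(z)=\mathbb E[f(W)-z\mid Z^+=z]$, and

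$$
\mathbb E\big[e^{|f(W)-z|^2/2}\mid Z^+=z\big]=\frac{(2\pi)^{-d/2}}{p_+(z)}\le Ce^{|z|^2}.
$$

Jensen's inequality gives $|\nabla\log p_+(z)|\le C(1+|z|)$. Hence $|\nabla_{z,z'}\phi_\star|\le C(1+|z|+|z'|)$. Couple clean and encoded windows with $A$ fixed and cost arbitrarily close to $\mathfrak D^2$. For the product term, use two independent copies of this coupling. Cauchy–Schwarz gives $\mathcal X\le C\mathfrak D$.

For the lower bound, use the actual encoding. Given $(w,z')$, the law of $\Phi$ is the same under $\mathsf J$ and $\mathsf I$. Therefore

$$
\mathcal X=\int\mathbb E\big[(\Phi-\phi_\star(w,z'))^2\mid w,z'\big]\,d(\mathsf J+\mathsf I).
$$

Let $t=\min\{\sigma,1\}/L$ and $z''=z'+te_1$. Pinsker's inequality shows that the laws of $X^+$ at $z'$ and $z''$ have total variation distance at most $1/2$. The same holds for the laws of $\Phi$ at $(w,z')$ and $(w,z'')$. The two conditional squared errors thus sum to at least

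$$
\tfrac14|\phi_\star(w,z'')-\phi_\star(w,z')|^2.
$$

For $w\in\mathcal D_R$ and $|z'|\le1$, both values of $\log\Lambda$ are bounded. The last display is then at least

$$
c|\log\Lambda(w,z'')-\log\Lambda(w,z')|^2=c|tf_1(w)+m(z')|^2,
$$

where $m$ does not depend on $w$. The density of $\mathsf I$ is bounded below at these points. Integrating and using (6) gives $\mathcal X\ge ct^2$. □

### B.6 Proof of Theorem 2

*Proof.* **A finite parameter class.** Let $U^\pm\in\mathbb R^p$ be any frame-wise pair satisfying (4) with $g\in\mathcal G_p$. For $h\le p^{-1/2}$, set

$$
\mathcal Y=\{y\in h\mathbb Z^p:|y|\le L(R+1)+2\}.
$$

Round $U^\pm$ to the nearest grid point, with a fixed rule for ties. Let $Y^\pm$ be that point if it lies in $\mathcal Y$, and $\dagger$ otherwise.

Let $\psi$ be an $L$-Lipschitz extension of $g^{-1}$. On $\mathcal Y$, we have $|\psi(y)|\le L|y|+L^2\le\bar R-1$. A frame with $|Z|\le R$ and $|U-g(Z)|<1$ is retained. Every retained frame satisfies

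$$
|\psi(Y)-Z|\le L|U-g(Z)|+Lh\sqrt p.
$$

Thus Assumption 2 holds at level $\delta_h=C(\delta+h)$. We use this level in $\mathcal E$.

Define $\Theta_h\subset\Theta$ by the following choices:

- each $\zeta(y)$ lies in an $h^2$-net of the ball of radius $L|y|+L^2+1$;
- each $b(y)$ lies in an $h^2$-net of $[1,B_1]$;
- $k$ lies in an $h^2$-net of $\mathcal H$ for the uniform norm on $\mathcal D_{\bar R}$.

The nets can be chosen so that

$$
\log|\Theta_h|\le C\big(h^{-(d+q)}+h^{-p}\log(e/h)\big). \tag{16}
$$

Some $\theta_h\in\Theta_h$ satisfies $\|s_{\theta_h}-s_{\theta_\star}\|_\infty\le Ch^2$. By Lemma 1,

$$
\mathcal E(\theta_h)\le C(\delta+h)^4. \tag{17}
$$

We claim that every $\theta=(\zeta,b,k)\in\Theta_h$ satisfies, with a common motion,

$$
\ell_0(k,f)^2+\ell_1(k,f)^4\le C\mathcal E(\theta). \tag{18}
$$

If $\mathcal E(\theta)\ge c$, use the identity. Otherwise take $T$ from Theorem 1. The event $\{|Z^+|\le1,\ |U^+-g(Z^+)|<1\}$ has probability bounded below. On it, $|Y^+|\le2L+2$, so $|\zeta(Y^+)|\le6L^2$. By (8), $|\zeta(Y^+)-TZ^+|\le1$ somewhere on this event. Hence $|T0|\le6L^2+2\le R/4$, and (7) proves (18).

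**Model E.** Pair the windows to obtain $\lfloor n/2\rfloor$ independent copies of $\Gamma_\theta$. Let $\widehat\theta$ minimize their average $\widehat{\mathcal L}$ over $\Theta_h$, and let $\widehat f_n$ be its mechanism. By (10), (13), and Lemma 1,

$$
\mathbb E(\Gamma_\theta-\Gamma_{\theta_h})^2\le C\|s_\theta-s_{\theta_h}\|^2_{L^2(\nu\otimes\mu)}+C\delta_h^4\le C[\mathcal E(\theta)+\mathcal E(\theta_h)].
$$

The losses are bounded. Bernstein's inequality and a union bound show that, with probability at least $1-e^{-x}$, every $\theta\in\Theta_h$ satisfies

$$
\mathcal E(\theta)-\mathcal E(\theta_h)\le\widehat{\mathcal L}(\theta)-\widehat{\mathcal L}(\theta_h)+\tfrac12[\mathcal E(\theta)+\mathcal E(\theta_h)]+C\frac{\log|\Theta_h|+x}{n}.
$$

Insert $\widehat\theta$, integrate the tail bound, and use (16)–(17):

$$
\mathbb E\,\mathcal E(\widehat\theta)\le C\left(\delta^4+h^4+\frac{h^{-(d+q)}+h^{-d}\log(e/h)}n\right).
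$$

Take $h=d^{-1/2}n^{-1/(4+d+q)}$ if $q\ge1$, and $h=d^{-1/2}(\log n/n)^{1/(4+d)}$ if $q=0$. Then (18) gives (9). Neither choice uses $\delta$.

**Model N: deconvolving the loss.** Set $h=4\bar\sigma/\sqrt{\log n}$. Fix a Schwartz probability density $\kappa$ on $\mathbb R^p$ whose Fourier transform is supported in the unit ball. One is obtained by normalizing the squared modulus of the inverse transform of a smooth bump supported in the ball of radius $1/2$.

For $0\le t\le\bar\sigma^2$, define $\kappa_t$ by $\widehat{\kappa_t}(\omega)=\widehat\kappa(h\omega)e^{t|\omega|^2/2}$. Cauchy–Schwarz and Plancherel bound the $L^1$ norm of a function by a constant times the Sobolev $H^p$ norm of its transform. After rescaling by $h$, this gives

$$
\|\kappa_t\|_1\le C(1+t/h^2)^pe^{t/(2h^2)}\le Ce^{t/h^2}\le Cn^{1/16}.
$$

For $y\in\mathcal Y$, let $J_{t,y}(x)$ be the integral of $\kappa_t(\cdot-x)$ over the grid cell of $y$. Then $\sum_y|J_{t,y}(x)|\le Cn^{1/16}$.

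For $t\le\sigma^2$, consider the unobserved frame-wise pair

$$
U_t^\pm=g(Z^\pm)+h\xi^\pm+\sqrt{\sigma^2-t}\,\epsilon^\pm,
$$

where $\xi^\pm\sim\kappa$ are independent of each other and of all other variables. Let $Y_t^\pm$ be its rounded version. Comparing Fourier transforms shows that

$$
\mathbb E[J_{t,y}(X^\pm)\mid Z^\pm]=\mathbb P(Y_t^\pm=y\mid Z^\pm).
$$

By conditional independence, the observable loss

$$
\Gamma_{t,\theta}=\sum_{y,y'\in\mathcal Y}J_{t,y}(X^-)\Big[J_{t,y'}(\bar X^+)s_\theta(y,A,y')^2-2J_{t,y'}(X^+)s_\theta(y,A,y')\Big]
$$

is unbiased for the risk (5) of $Y_t^\pm$. It is bounded by $Cn^{1/8}$.

Use the candidate set $\mathcal V=\{\sigma^2\}$ if $p=d$, and $\mathcal V=h^2\mathbb Z\cap[0,\bar\sigma^2]$ if $p>d$. The quantities $\log|\Theta_h|$, $|\mathcal Y|$, and $|\mathcal V|$ are at most polylogarithmic in $n$. Hoeffding's inequality therefore gives, for large $n$, an event of probability at least $1-1/n$ on which all sample averages of $\Gamma_{t,\theta}$ and $J_{t,y}(X^+)$ are within $n^{-1/4}$ of their means. Work on this event.

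**Model N: selecting the variance.** We construct $\widehat t\in\mathcal V$ with

$$
0\le\sigma^2-\widehat t\le Ch^2. \tag{19}
$$

This is immediate if $p=d$. For $p>d$, let $m(t)=\max_y\mathbb EJ_{t,y}(X^+)$ and let $\widehat m(t)$ be its empirical version.

Let $t_0$ be the largest candidate not exceeding $\sigma^2$. Since $\mathbb P(|Z^+|\le h)\ge ch^d$, the vector $U_{t_0}^+$ lies within $Ch$ of $g(0)$ with probability at least $ch^d$. That ball meets a bounded number of cells, all retained for large $n$. Thus $m(t_0)\ge c_0h^d$ for a class constant $c_0$.

Choose $\widehat t$ as the smallest candidate with $\widehat m(t)\ge c_0h^d/2$, or zero if there is none. Since $n^{-1/4}=o(h^d)$, we have $\widehat t\le t_0$ and $m(\widehat t)\ge c_0h^d/4$.

The bi-Lipschitz bound and $p_+\le1$ give $\mathbb P(|g(Z^+)-x|\le r)\le Cr^d$ for all $x$ and $r$. For $v>0$, the density of $g(Z^+)+v\epsilon^+$ is therefore at most

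$$
Cv^{-p}\sum_{i\ge1}e^{-(i-1)^2/2}(iv)^d\le Cv^{d-p}.
$$

Adding $h\xi^+$ preserves this bound. If $v^2=\sigma^2-\widehat t>0$, it follows that $c_0h^d/4\le Ch^pv^{d-p}$. Since $p>d$, this proves (19).

**Model N: conclusion.** Let $\widehat\theta$ minimize the sample average of $\Gamma_{\widehat t,\theta}$ over $\Theta_h$, and let $\widehat f_n$ be its mechanism. By (19), the channel indexed by the selected value $\widehat t$ satisfies (4) at level $Ch$. The deviation bound is uniform in $t$, so (17) gives

$$
\mathcal E(\widehat\theta)\le Ch^4+2n^{-1/4}\le Ch^4
$$

for that channel. Apply (18). The complementary event contributes at most $C/n$, because the losses (3) are bounded on $\mathcal H$. This proves (9). □

### B.7 Proof of Corollary 1

*Proof.* The graph bound follows from Proposition 1, (9), and Markov's inequality.

For the last statement, choose increasing integers $n_R$ such that Theorem 2 at integer radius $R$ applies and has right side at most $1/R$ for $n\ge n_R$. At sample size $n$, use the largest $R$ with $n_R\le n$. Then $\Delta_n=\widehat f_n^{T_n}-f$ and $D\Delta_n$ tend to zero in probability in $L^2(\mathcal D_r)$ for every fixed $r$. The density of $\mathsf P$ is bounded on each such set.

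Also $|D\Delta_n|\le2L$. With probability tending to one, local convergence therefore gives $|\Delta_n(z,a)|\le C'(1+|z|)$ everywhere, with $C'$ independent of $n$. The second-moment assumption makes the contribution from $|z|>r$ uniformly small as $r\to\infty$. □

### B.8 Proof of Theorem 3

*Proof.* For any $k$ and $j\in\{0,1\}$,

$$
\ell_j(k,f_1)+\ell_j(k,f_2)\ge\operatorname{sep}_j(f_1,f_2):=\inf_{|S0|\le R/2}\|D^j(f_1^S-f_2)\|_{L^2(\mathcal D_{R/2})}, \tag{20}
$$

where $S$ ranges over rigid motions. Indeed, let $T_1,T_2$ attain the two losses and put $S=T_1^{-1}T_2$. Then $|S0|\le R/2$ and $k^{T_2}=(k^{T_1})^S$, so the triangle inequality applies.

In this proof, subscripts on $f$ index models. Write $\iota(z,a)=z$, so that $\iota^S=\iota$ for every $S$. All mechanisms below differ from $\iota$ by perturbations whose derivatives of order $j=0,1,2$ are $O(h^{2-j})$, with constants depending only on $d,q$. For small $h$ and sufficiently large $L,B$, they lie in $\mathcal H$ and satisfy (6). We take $A$ uniform and independent of $Z^-$.

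**Encoder error.** Let $h=c\delta>0$, and partition $\mathbb R^d$ into grid cubes of side $h$. Let $U^\pm$ be the center of the cube containing $Z^\pm$. Then (4) holds with $g$ the identity. Take $Z^-$ uniform on a cube of side at most $2\bar R+2$ that is a union of cells and contains the ball of radius $\bar R$.

Fix a smooth function $\chi$ equal to one on $[0,1/4]$ and zero on $[1/3,\infty)$. Set $f_1=\iota$. In each grid square of the $(z_1,z_2)$ plane, with center $x$, let $f_2$ rotate $(z_1,z_2)$ about $x$ by the angle

$$
h\,\chi\big(|(z_1,z_2)-x|/h\big),
$$

leaving the other coordinates fixed. This smooth map preserves Lebesgue measure and every cell. Consequently, $(U^-,A,f_2(W))$ and $(U^-,A,Z^-)$ have the same law. The two models thus have identical observation laws.

Within distance $h/4$ of each center in that plane, $f_2$ is a rotation by $h$. These regions occupy a fixed fraction of $\mathcal D_{R/4}$. Hence $\operatorname{sep}_j(f_1,f_2)\ge ch^{2-j}$, and (20) gives the lower bound $c\delta^{2-j}$.

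The graph of $f_1$ consists of the self-edges. That of $f_2$ also has $1\to2$ and $2\to1$. After any orthogonal change of coordinates, all self-edges of both mechanisms have strength at least $c$. On the regions just described,

$$
D_zf_2^V=I+h(xy^\top-yx^\top)+O(h^2)
$$

for orthonormal vectors $x,y$ depending only on $V$. The antisymmetric matrix $xy^\top-yx^\top$ has Frobenius norm $\sqrt2$, so two opposite off-diagonal entries have modulus at least $1/d$. Thus the edges of strength at least $ch$ always contain a relabeled copy of the true graph. Both margins are at least $ch$, and the graph claim follows from equality of the observation laws.

**Sampling error.** We adapt the bump construction of Stone (1982) to the loss (3). Take $U^\pm=Z^\pm$ and $Z^-\sim\mathcal N(0,I)$. Place $m\asymp h^{-(d+q)}$ disjoint translates of a smooth bump of width $h$ and height $h^2$ in $\mathcal D_{R/2}$. Add a subset of them to the first coordinate of $\iota$. The Varshamov–Gilbert bound gives $2^{m/8}$ mechanisms whose $j$th derivatives are pairwise at least $c_1h^{2-j}$ apart in $L^2(\mathcal D_{R/2})$. Their $n$-sample Kullback–Leibler divergences are at most $Cnh^4$.

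For each member $f$, the map $S\mapsto D^jf^S$ is $C$-Lipschitz from the compact finite-dimensional set $\{|S0|\le R/2\}$ into $L^2(\mathcal D_{R/2})$. Its image is covered by $h^{-C}$ balls of radius $c_1h^{2-j}/8$. Hence at most $h^{-C}$ members $f'$ have $\operatorname{sep}_j(f,f')<c_1h^{2-j}/4$.

Repeatedly select one member and delete these neighbors. This leaves at least $e^{cm}$ mechanisms, each pair of which is separated in (20) in at least one order. Fano's inequality with $h=cn^{-1/(4+d+q)}$ gives the lower bound $ch^{2-j}$. Combining the two constructions proves the result for Model E.

**Fixed noise.** Take $g(z)=(z,0)$ and $Z^-\sim\mathcal N(0,I)$. The last $p-d$ observed coordinates are pure noise and can be ignored. Set

$$
h=\frac{\sigma}{\sqrt{12\log n}},\qquad f_i(z,a)=z+h^2\sin(iz_i/h)\,e_1,\qquad i=1,2.
$$

The functions $D^j(f_1^S-\iota)$ and $D^j(f_2-\iota)$ are plane waves with amplitudes of order $h^{2-j}$. Their frequency vectors have lengths $1/h$ and $2/h$, so the sum and difference have length at least $1/h$. By the Riemann–Lebesgue lemma, their inner product on $\mathcal D_{R/2}$ is $o(h^{4-2j})$, uniformly in $S$. Therefore $\operatorname{sep}_j(f_1,f_2)\ge ch^{2-j}$ for large $n$.

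The graph of $f_1$ consists of the self-edges, and that of $f_2$ also has $2\to1$. All self-edges remain strong in every orthogonal coordinate system. Moreover, $D_zf_2^V=I+2h\cos(2y\cdot z/h)\,xy^\top$ for orthonormal $x,y$. By the antisymmetric calculation above, $xy^\top$ has an off-diagonal entry of modulus at least $1/(2d)$. Both margins are therefore at least $ch$.

It remains to compare the observation laws. Let $H(z,x,x')$ be the Gaussian density of $(Z^-,X^-,X^+)$ under $\iota$. Under $H$, the conditional covariance of $Z^-$ given $(X^-,X^+)$ is $vI$, where

$$
v^{-1}=1+\sigma^{-2}+(1+\sigma^2)^{-1}\le3/\sigma^2.
$$

Expand in a Fourier series in the phase $\alpha$:

$$
H(z,x,x'-h^2\sin\alpha\,e_1)=\sum_{m\in\mathbb Z}H_m(z,x,x')e^{\mathrm im\alpha}.
$$

Two integrations by parts in $\alpha$ show that $\sum_m\|H_m\|_1<\infty$. The density of $(X^-,X^+)$ under $f_i$ is thus

$$
\sum_{m\in\mathbb Z}\int H_m(z,x,x')\exp\{\mathrm i\,m\,(iz_i/h)\}\,dz.
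$$

The term $m=0$ is the same for both models. For $m\ne0$, write $H_m$ as its defining average over $\alpha$, and integrate in $z$ using the conditional Gaussian characteristic function. The resulting function of $(x,x')$ has $L^1$ norm at most

$$
\exp\{-vm^2/(2h^2)\}\le n^{-2m^2}.
$$

The one-window total variation distance is therefore at most $2\sum_{m\ge1}n^{-2m^2}\le4n^{-2}$, and the $n$-window distance is at most $4/n$. For large $n$, every test errs with probability at least $1/3$ under one of the two models. This proves the graph claim, and (20) gives the estimation bounds. □
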